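# Worst-Case Occluders for Rotated Sampling Grids

Claude

*Autonomous unpublished manuscript*

We determine how much accuracy can be guaranteed by rotating a randomly shifted square grid when integrating a discontinuous function in the plane. Integrands take values in [0,1] and have a fixed bound on their total variation, which for a visibility function is the length of its silhouette. With $n$ samples, the worst-case variance has order $n^{-1}$ for a fixed orientation and $n^{-7/6}$ for a random orientation. Our main result concerns the best orientation, chosen with full knowledge of the integrand. Its worst-case variance has exact order $n^{-5/4}(\log n)^{1/2}$, whereas independent jittering guarantees $n^{-3/2}$. The upper bound rests on a Fourier restriction estimate for all circles through the lattice points of a dyadic annulus. The lower bound is attained by a cloud of discs arranged along a Kakeya set, which defeats every orientation at once. We also show that the median of three randomly oriented grids meets the guarantee of the best orientation without any knowledge of the integrand.

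Categories and Subject Descriptors: I.3.7 [Computer Graphics]: Three-Dimensional Graphics and Realism; G.1.4 [Numerical Analysis]: Quadrature and Numerical Differentiation—*Error analysis*

General Terms: Theory, Sampling, Quadrature

Additional Key Words and Phrases: jittered sampling, visibility, lattice points, Fourier restriction, Kakeya sets

## 1. INTRODUCTION

A randomly shifted grid is a cheap and unbiased way to sample an area light. Its weakness is resonance: when the occluder lines up with the grid, many samples err in the same direction.

Öztireli [2016] studied two remedies. *Isotropic jittering* rotates the grid by a random angle. *R-uniform jittering* uses the angle that minimizes the variance for the integrand at hand. Both gave large error reductions in his experiments, and a separate angle for each pixel helped even for scenes with thin structures.

It is then natural to ask whether a good angle always exists. For independent jittering, the length of the silhouette alone guarantees a variance of order $n^{-3/2}$. What does it guarantee for a grid, if an oracle supplies the best angle?

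In this paper, we answer this question up to absolute constants, for large $n$ and silhouette lengths $1\le\ell\le n^{1/4}$. Our contributions are:

- The exact worst-case order $\ell^{3/2}n^{-5/4}(\log n)^{1/2}$ for r-uniform jittering. In particular, there are occluders for which *every* rotation of the grid is polynomially worse than independent jittering.
- The exact worst-case order $\ell^{5/3}n^{-7/6}$ for isotropic jittering, which quantifies what the oracle gains over a random angle.
- Two consequences for visibility sampling. A median of three isotropic estimates attains the oracle's guarantee. A single fixed occluder comes within any diverging factor of the worst case for infinitely many $n$.

## 2. RELATED WORK

**Lattice points in randomly placed sets** The Fourier formula for the variance of a shifted grid goes back to Kendall [1948]; see Schlie [2026] for a survey. After averaging over rotations, the variance is $O(n^{-3/2})$ for a fixed convex or $C^{1,1/2}$ domain, by the decay estimate of Brandolini et al. [2003]. Iosevich et al. [2026] revisit the regularity needed for that estimate and single out the class $C^{1,1/4}$. Janáček [2008] derives variance asymptotics from such decay. These results control the shape of the boundary, whereas we control only its length.

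**Choosing the rotation** For polygons with restricted edge directions, a suitable angle greatly reduces the error [Bilyk et al. 2011]. Periodizations over all rotated lattices have been studied by Kolountzakis and Wolff [1999] and Kovrijkine [2001]. We know of no earlier sharp bound for the best rotation over a perimeter class.

**Restriction and Kakeya sets** Our rate for isotropic jittering is a short consequence of the Stein–Tomas theorem and Knapp's example. For r-uniform jittering, the closest results concern a single circle. The local $L^4$ extension estimate holds with a factor $(\log R)^{1/4}$ [Hörmander 1973], and Kakeya sets rule out the restricted weak type endpoint [Beckner et al. 1989], following an idea of Fefferman [1971].

Two further steps are needed here. A grid sees infinitely many circles, and the sum of the single-circle bounds diverges. A lower bound must also come from an indicator function and hold at every angle, with no loss in the logarithm. For the second step we use the sliding construction in Keich [1999], the overlap count of Córdoba [1977], and the bounded Riesz products of Salem and Zygmund [1947].

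**Medians** Taking medians to suppress rare bad randomizations is an established technique for lattice rules [Goda and L'Ecuyer 2022].

## 3. PRELIMINARIES

We write $e(y)=e^{2\pi iy}$, $\hat f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$ and $\omega(\alpha)=(\cos\alpha,\sin\alpha)$. The rotation by $\theta$ is $\mathbf R_\theta$. Constants implied by $\lesssim$ and $\asymp$ are absolute.

### 3.1 Integrands and Estimators

Let $\mathcal F(\ell)$ be the set of Borel functions $f:\mathbb R^2\to[0,1]$ that vanish outside $V=[0,1]^2$ and have total variation $TV(f)\le\ell$. For an indicator function, $TV$ is the perimeter. We will use the standard bound $\|f(\cdot+y)-f\|_1\le|y|\,TV(f)$.

Put $N=\sqrt n$, and let $U$ be uniform in $V$. The grid with angle $\theta$ estimates $I=\int f$ by

$$\hat I_\theta=\frac1n\sum_{k\in\mathbb Z^2}f\big(\mathbf R_\theta(k+U)/N\big).$$

This estimator is unbiased, and Parseval's identity gives its variance:

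$$v_\theta(f)=\sum_{k\ne0}|\hat f(N\mathbf R_\theta k)|^2 .$$

The variance is $v_0$ for *uniform* jittering, the average of $v_\theta$ for *isotropic* jittering, and $\inf_\theta v_\theta$ for *r-uniform* jittering. *Random* jittering, for integer $N$, draws an independent uniform point in each of the $n$ square strata.

### 3.2 Grid Units

It is convenient to work with $F(x)=f(x/N)$. This function is supported in $[0,N]^2$ and satisfies $TV(F)\le P:=\ell N$. We set

$$\sigma_F(\theta)^2:=\sum_{k\neq0}|\hat F(\mathbf R_\theta k)|^2=n^2v_\theta(f).\tag{1}$$

For each $\theta$, this defines a seminorm in $F$. It has period $\pi/2$ in $\theta$.

### 3.3 Classical Inequalities

Besides the Poincaré and Hoeffding inequalities, we use three results.

- *Stein–Tomas* [Tomas 1975; Zygmund 1974]: $\int_0^{2\pi}|\hat u(\rho\,\omega(\alpha))|^2d\alpha\lesssim\|u\|_{6/5}^2$, uniformly for $1\le\rho\le2$.
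- *Sierpiński* [1906]: $\#\{k\in\mathbb Z^2:|k|\le y\}=\pi y^2+O(y^{2/3})$ for $y\geq1$.
- *Bonami* [1970]: a real multilinear polynomial $H$ of degree at most $d$ in independent random signs satisfies $\|H\|_q\le(q-1)^{d/2}\|H\|_2$ for $q\ge2$.

## 4. WORST-CASE VARIANCE OF JITTERED PATTERNS

**Theorem 1.** *There is an $n_0$ such that, for $n\ge n_0$ and $1\le\ell\le n^{1/4}$, the supremum of the variance over $\mathcal F(\ell)$ has the order given in Table I. Each lower bound is attained by an indicator function.*

Table I. Worst-case variances, up to absolute constants.

| Pattern | Variance | In grid units |
|---|---|---|
| Uniform jittering | $\ell^2\,n^{-1}$ | $P^2$ |
| Isotropic jittering | $\ell^{5/3}\,n^{-7/6}$ | $P^{5/3}$ |
| **R-uniform jittering** | $\ell^{3/2}\,n^{-5/4}(\log n)^{1/2}$ | $P^{3/2}(\log P)^{1/2}$ |
| Random jittering | $\ell\,n^{-3/2}$ | $P$ |

The first and last rows are elementary and serve as references. Throughout the proof, $N\le P\le N^{3/2}$.

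### 4.1 Non-Adaptive Patterns

**Uniform and Random Jitter Sampling** The periodization of $F$ has total variation at most $P$ on the torus. The Sobolev–Poincaré inequality on the two-dimensional torus thus gives, for every $\theta$,

$$\sigma_F(\theta)\lesssim TV(F).\tag{2}$$

For random jittering, the variance in a stratum is at most $\int|F-\bar F|$ over that stratum, where $\bar F$ is the mean there. Poincaré's inequality bounds the sum of these terms by $O(P)$.

For both lower bounds, place discs of radius $1/10$ at the centers of $\lfloor P\rfloor$ strata. Their hit indicators are identical under uniform jittering and independent under random jittering. This gives variances of order $P^2$ and $P$.

**Isotropic Jitter Sampling** We split (1) into the shells $\Lambda_r=\{k\in\mathbb Z^2:r\le|k|<2r\}$, for $r=1,2,4,\dots$ With the coordinate vectors $\mathbf e_1,\mathbf e_2$, define

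$$u_{r,b}(x)=F\big((x+\mathbf e_b/4)/r\big)-F(x/r),\qquad b=1,2.$$

Each $u=u_{r,b}$ satisfies

$$|u|\le1,\qquad\|u\|_1\le Pr,\qquad\operatorname{supp}u\subset\{|x|\le2Nr\}.\tag{3}$$

Moreover, $\hat u_{r,b}(\xi)=r^2(e(\xi_b/4)-1)\hat F(r\xi)$. If $1\le|\xi|<2$, then $|e(\xi_b/4)-1|\ge1$ for at least one $b$. Hence

$$\sigma_F(\theta)^2\le\sum_r\sum_{b=1}^2r^{-4}\sum_{k\in\Lambda_r}|\hat u_{r,b}(\mathbf R_\theta k/r)|^2.\tag{4}$$

By Stein–Tomas and (3), the average over $\theta$ is

$$\lesssim\sum_r r^{-4}\,r^2\,(Pr)^{5/3}\lesssim P^{5/3}.$$

For the lower bound, let $b=\lfloor(P/3)^{1/3}\rfloor$ and take the grating

$$A=\bigcup_{0\le j<b^2}[j,j+\tfrac14]\times[0,b].$$

It fits in $[0,N]^2$ and has perimeter at most $P$. If $|\theta|\le1/(20b)$ and $x\in A$, then $\omega(\theta)\cdot x$ differs from $x_1$ by less than $0.06$. It therefore lies within $0.19$ of $\mathbb Z+\frac18$. Thus $|\hat 1_A(\omega(\theta))|\gtrsim b^3$ for these angles, and the average of $\sigma_{1_A}^2$ is $\gtrsim b^5\asymp P^{5/3}$.

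### 4.2 R-Uniform Jitter Sampling

The grating is harmful only for a narrow range of angles, which the oracle can avoid. To capture this, we replace the second moment in $\theta$ by a lower one.

**Proposition 2.** *If $N\ge2$, $F:\mathbb R^2\to[0,1]$ vanishes outside $[0,N]^2$, and $TV(F)\le P$, then*

$$\Big(\int_0^{2\pi}\sigma_F(\theta)^{4/3}d\theta\Big)^{3/4}\lesssim P^{3/4}(\log N)^{1/4}.$$

We prove this in Appendix A. Treating the circles of $\Lambda_r$ one at a time would bound the contribution of that shell by a multiple of $r^{1/4}$, which is not summable. Orthogonality between the circles improves this to $r^{-1/12}$.

The power $P^{3/4}$ is already attained by concentric rings of unit spacing. The logarithm is necessary as well.

**Proposition 3.** *For every sufficiently large $P$ there is a finite union $A$ of disjoint discs, with perimeter at most $P$ and contained in a square of side $P^{0.6}$, such that*

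$$\sigma_{1_A}(\theta)\gtrsim P^{3/4}(\log P)^{1/4}\qquad\text{for every }\theta.$$

The construction is given in Appendix B. Its idea is to take a grating for each direction and to slide the gratings until about $m\asymp\log P$ of them overlap at a typical point. This divides the occupied area, and hence the perimeter, by $m$. A bounded function can carry $m$ overlapping waves with amplitude $m^{-1/2}$ each, so the variance is also divided by only $m$. Since the benchmark is $P^{3/2}$, the net gain is $m^{1/2}$.

Proposition 2 gives the upper bound in the third row of Table I. Proposition 3 gives the lower bound, because $P^{0.6}\le N$ and $\log P\asymp\log n$. This completes the proof of Theorem 1. ∎

**Remarks** (1) Mixing angles at random cannot improve on the third row, since the variance of such a mixture is an average of the $v_\theta$. (2) On the integrand of Proposition 3, every angle has a variance larger than that of random jittering by a factor $\gtrsim\ell^{1/2}n^{1/4}(\log n)^{1/2}$. (3) The constants in Proposition 3 are very poor. The result concerns asymptotic guarantees, and we make no claim that the logarithm is visible at practical sample counts.

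## 5. APPLICATION TO VISIBILITY SAMPLING

The set $A$ of Proposition 3 can be read as an occluder in front of a circle light, after rescaling. The Fourier transform of a fixed disc is $O(|\xi|^{-3/2})$, so the light itself changes $\sigma$ by only $O(N^{1/2})$. The lower bound therefore also holds for the visible part of the light.

### 5.1 Replacing the Oracle by a Median

**Corollary 4.** *Let $n\ge4$ and $f\in\mathcal F(\ell)$. The median $\tilde I$ of three independent isotropic jittering estimates satisfies*

$$\mathbb E(\tilde I-I)^2\lesssim\ell^{3/2}n^{-5/4}(\log n)^{1/2}.$$

*Proof.* Let $X$ be $n$ times the error of one estimate. Conditioning on $\theta$ and using Proposition 2, we get

$$\mathbb E|X|^{4/3}\le\mathbb E\,\sigma_F(\theta)^{4/3}\le B^{4/3},\qquad B\asymp P^{3/4}(\log N)^{1/4}.$$

If $n|\tilde I-I|>y$, then at least two of the three rescaled errors exceed $y$ in modulus. By Markov's inequality, this has probability at most $3(B/y)^{8/3}$. Since $8/3>2$, integrating the tail gives $n^2\,\mathbb E(\tilde I-I)^2\lesssim B^2$. ∎

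The median may be biased. Its mean squared error nevertheless meets the worst-case order of the oracle.

### 5.2 A Fixed Occluder

The extremal sets above depend on $n$. They can be merged into one set at an arbitrarily small cost.

**Corollary 5.** *For every positive sequence $\varepsilon_n\to0$ there is a set $A\subset V$ of perimeter at most one such that*

$$\inf_\theta v_\theta(1_A)\ge\varepsilon_n\,n^{-5/4}(\log n)^{1/2}\quad\text{for infinitely many }n.$$

*Proof.* Fix disjoint squares $V_j\subset V$ for $j\ge1$, and put $N_0=1$. Given $N_{j-1}$, let $\ell_j=2^{-j}/N_{j-1}$ and choose a large integer $N_j>N_{j-1}$. Take the set of Proposition 3 with $P=\ell_jN_j$ and shrink it by the factor $N_j$. For large $N_j$ it fits in $V_j$. Place it there and call it $A_j$. Let $A=\bigcup_j A_j$.

Consider the grid with $n=N_j^2$, at any angle. The set $A_j$ has $\sigma\gtrsim(\ell_jN_j)^{3/4}(\log N_j)^{1/4}$. The earlier sets form a finite union of discs, so they contribute at most $C_jN_j^{1/2}$, with $C_j$ independent of $N_j$. By (2), the later sets contribute $\lesssim N_j\sum_{i>j}\ell_i\le1$.

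Hence $\inf_\theta v_\theta(1_A)\gtrsim\ell_j^{3/2}n^{-5/4}(\log n)^{1/2}$ once $N_j$ is large. We take $N_j$ so large that this exceeds the required bound. ∎

## 6. CONCLUSIONS AND FUTURE DIRECTIONS

We found the guarantee that silhouette length provides for a rotated square grid in the plane. Rotation improves the worst case by a power of $n$, but even the best angle does not reach independent jittering. Two extensions remain open.

**Regular silhouettes** Our extremal occluders have many components. We do not know the worst-case rate of r-uniform jittering for domains with a fixed Lipschitz character.

**Higher dimensions** A proof of the restriction conjecture for the sphere in $\mathbb R^3$ has recently been announced [OpenAI 2026]. It would control each frequency sphere of a cubic grid separately. A sharp rate would also require an analogue of Lemma 6 below, which we have not proved.

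## APPENDIX

### A. UPPER BOUND FOR R-UNIFORM JITTERING

#### A.1 An Estimate for Many Circles

For $1\le\rho\le2$, let $E_\rho g(x)=\int_0^{2\pi}g(\alpha)\,e(\rho\,\omega(\alpha)\cdot x)\,d\alpha$. For a family $g=(g_k)_{k\in\Lambda_r}$, write $\|g\|_q^q=\sum_k\|g_k\|_q^q$.

**Lemma 6.** *Let $r\geq1$, $R\ge2r^2$ and $G=\sum_{k\in\Lambda_r}E_{|k|/r}\,g_k$. Then*

$$\|G\|_{L^4(|x|\le R)}\lesssim r^{7/6}\big(\|g\|_2+(\log R)^{1/4}\|g\|_4\big).$$

*Proof.* By splitting the circle into finitely many arcs and rotating, we may assume that all $g_k$ are supported in $[0,\frac12]$. Fix a Schwartz function $\phi$ such that $|\phi|\ge1$ on the unit disc and $\hat\phi$ is supported in the unit disc. Put $\phi_R=\phi(\cdot/R)$.

**Angular splitting** Let $R^{-1/2}\le s\le1$. Cut $[0,\frac12]$ into intervals $\tau$ of length $s$, the last possibly shorter. Let $g_{k,\tau}=g_k1_\tau$, and let $G_\tau$ be the corresponding part of $G$. We expand $G^2=\sum_{\tau,\tau'}G_\tau G_{\tau'}$.

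Suppose first that $\tau$ and $\tau'$ are equal or adjacent. The Fourier support of $\phi_R^2G_\tau G_{\tau'}$ lies in a sector whose angles are within $O(s)$ of $\tau$. These sectors have bounded overlap. Such pairs therefore contribute $\lesssim\sum_\tau\|\phi_RG_\tau\|_4^4$ to the squared $L^2$ norm of $\phi_R^2G^2$.

For the remaining pairs, fix $k,k'$, and put $\rho=|k|/r$ and $\rho'=|k'|/r$. The map $(\alpha,\beta)\mapsto\rho\,\omega(\alpha)+\rho'\omega(\beta)$ is at most two-to-one. Its Jacobian is $\rho\rho'|\sin(\alpha-\beta)|\gtrsim|\alpha-\beta|$. By Plancherel's theorem, the $(k,k')$ part of the sum over these pairs has squared $L^2$ norm

$$\lesssim B_s(g_k,g_{k'}):=\iint_{|\alpha-\beta|\ge s}\frac{|g_k(\alpha)|^2\,|g_{k'}(\beta)|^2}{|\alpha-\beta|}\,d\alpha\,d\beta.$$

Consequently,

$$\|\phi_RG\|_4^4\lesssim\sum_\tau\|\phi_RG_\tau\|_4^4+\Big(\sum_{k,k'}B_s(g_k,g_{k'})^{1/2}\Big)^2.\tag{5}$$

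**One circle** Apply (5) to a single function $g$ on a single circle, with $s=R^{-1/2}$. We have $\|E_\rho g_\tau\|_\infty^2\le s\|g_\tau\|_2^2$, and Schur's test gives $\|\phi_RE_\rho g_\tau\|_2^2\lesssim R\|g_\tau\|_2^2$. Thus

$$\|\phi_RE_\rho g_\tau\|_4^4\lesssim Rs\|g_\tau\|_2^4\le\|g_\tau\|_4^4.$$

Also $B_s(g,g)\lesssim\log R\,\|g\|_4^4$. This recovers the classical bound

$$\|\phi_RE_\rho g\|_4^4\lesssim\log R\;\|g\|_4^4.\tag{6}$$

**All circles** Now apply (5) with $s=r^{-2/3}$. Since $\#\Lambda_r\lesssim r^2$, its last term is at most

$$s^{-1}\Big(\sum_k\|g_k\|_2\Big)^4\lesssim r^{14/3}\|g\|_2^4.$$

For the first term, sort the $k$ into $B\lesssim r^{4/3}$ bins according to $|k|/r\in[1+bs^2,\,1+(b+1)s^2)$. Each bin is an annulus of radius $O(r)$ and width $r^{-1/3}$. By Sierpiński's theorem, it contains $O(r^{2/3})$ lattice points.

Fix $\tau$ and a point $\alpha_\tau\in\tau$. Let $H_b$ be the part of $\phi_RG_\tau$ coming from bin $b$. Because $1/R\le s^2$, the Fourier support of $H_bH_{b'}$ lies in the strip

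$$\xi\cdot\omega(\alpha_\tau)=2+(b+b')s^2+O(s^2).$$

As $b+b'$ ranges over the integers, these strips have bounded overlap. Orthogonality and Cauchy–Schwarz give

$$\Big\|\sum_bH_b\Big\|_4^4\lesssim B\sum_{b,b'}\|H_b\|_4^2\|H_{b'}\|_4^2\le B^2\sum_b\|H_b\|_4^4.$$

Within each bin we use the triangle inequality, Hölder's inequality and (6). This yields

$$\|\phi_RG_\tau\|_4^4\lesssim r^{8/3}\,(r^{2/3})^3\,\log R\sum_k\|g_{k,\tau}\|_4^4 .$$

Summing over $\tau$ gives $r^{14/3}\log R\,\|g\|_4^4$, as required. ∎

#### A.2 Proof of Proposition 2

Let $u$ satisfy (3), and put $R=2Nr^2$. Take functions $\gamma_k(\theta)$, $k\in\Lambda_r$, with $\int(\sum_k|\gamma_k|^2)^2d\theta\le1$. Set $g_k(\alpha)=\gamma_k(\alpha-\arg k)$. Then $\|g\|_2\lesssim1$ and $\|g\|_4\le1$. By Hölder's inequality and Lemma 6,

$$\Big|\sum_k\int\gamma_k(\theta)\,\hat u(\mathbf R_\theta k/r)\,d\theta\Big|=\Big|\int u(x)G(-x)\,dx\Big|\lesssim(Pr)^{3/4}\,r^{7/6}(\log R)^{1/4}.$$

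By duality, the right side bounds the $L^{4/3}(d\theta)$ norm of $\big(\sum_{k\in\Lambda_r}|\hat u(\mathbf R_\theta k/r)|^2\big)^{1/2}$. Inserting this into (4), we obtain

$$\|\sigma_F\|_{4/3}\lesssim P^{3/4}\sum_{r=1,2,4,\dots}r^{-1/12}\big(\log(2Nr^2)\big)^{1/4}\lesssim P^{3/4}(\log N)^{1/4}.\qquad∎$$

### B. AN OCCLUDER THAT DEFEATS EVERY ROTATION

Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$ with $0\le\psi\le1$. Let $K$ be a large integer, chosen in B.5 in terms of $\psi$ only. Put $J=80K$ and $h=1/(4J)$. Implied constants may depend on these fixed choices.

The only growing parameter is $M$, a sufficiently large power of two. We set

$$m=\lfloor10^{-4}\log_2M\rfloor,\qquad D=2^m,\qquad w=KM,\qquad a=\frac1{10\sqrt m}.$$

#### B.1 Overlapping Tubes

A *site* is a point $z=(p,q)\in\mathbb Z^2$ with $M\le p<2M$. Sites with the same $p$ form a *column*. For $0\le j<D$, write $j/D=\sum_{\nu=1}^m\epsilon_\nu2^{-\nu}$ in binary and put

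$$b_j=-\frac MD\sum_{\nu=1}^m\epsilon_\nu2^{-\nu}\Big(1+\frac\nu m\Big).$$

*Fan* $j$ consists of the sites with

$$j/D^2\le(q-b_j)/p<(j+1)/D^2.$$

For an integer $0\le t<M/D$, let $j=\lfloor tD^2/M\rfloor$. The *tube* $T_t$ consists of the sites with

$$t/M\le(q-b_j)/p<(t+1)/M.$$

Each fan is partitioned by its tubes, and each tube has one or two sites in every column.

**Total size** Write $p=M(1+y)$, where $k/m\le y<(k+1)/m$ and $0\le k<m$. In column $p$, fan $j$ is an interval of length at most $2M/D^2$ that starts at

$$\frac MD\sum_\nu\epsilon_\nu2^{-\nu}\Big(y-\frac\nu m\Big).$$

The terms of the sum with $\nu>k$ add up to a number in $[-2^{1-k}/m,\,0]$. Grouping the fans by their first $k$ digits, we cover them in this column by $2^k$ intervals of length $(M/D)(2^{1-k}/m+2^{1-m})\geq1$. These contain at most $4(M/D)(1/m+2^{k-m})$ sites.

Each $k$ accounts for at most $2M/m$ columns. The union of all fans therefore has at most

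$$16M^2/(Dm)\tag{7}$$

sites. All of them satisfy $|z|\le3M$.

**Multiplicity** If fans $j\ne j'$ meet in column $p$, then $|b_j-b_{j'}+p(j-j')/D^2|<2M/D^2$. This holds in at most $5M/|j-j'|$ columns. Let $\mu(z)$ be the number of fans containing $z$. Then

$$\sum_{z\in T_t}\mu(z)\le2M+20M(1+\ln D)\le36\,mM.$$

Let $Z$ be the set of sites with $1\le\mu(z)\le100m$, and put $T_t^*=T_t\cap Z$. By Markov's inequality,

$$M/2\le\#T_t^*\le2M.\tag{8}$$

**Triple intersections** Three distinct tubes through a common site belong to three distinct fans. Two of these fans have indices differing by at least two. The corresponding tubes have $|t-t'|/M\ge D^{-2}$, so they meet in at most $4D^2+1$ columns. Hence

$$\text{three distinct tubes share at most }10D^2\text{ sites.}\tag{9}$$

#### B.2 A Random Point Set

Let $\alpha_t=\arctan(t/M)$ and $\omega_t=\omega(\alpha_t)$. Let the phases $\varphi_t$ be independent and uniform in $[0,2\pi)$. For $z\in Z$, define

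$$\Pi_z(x)=\operatorname{Im}\prod_{t:\,z\in T_t}\big(1+ia\cos(2\pi\omega_t\cdot x+\varphi_t)\big).$$

Since $|\Pi_z|\le(1+a^2)^{50m}<2$, the function

$$\mathsf p(x)=\sum_{z\in Z}\psi(x/w-z)\Big(\frac12+\frac14\Pi_z(x)\Big)$$

takes values in $[0,1]$. Given the phases, keep each $x\in h\mathbb Z^2$ independently with probability $\mathsf p(x)$. Call the resulting set $X$, and put

$$S(\xi)=h^2\sum_{x\in X}e(-\xi\cdot x).$$

To compute the mean of $S$, let

$$\Psi(\eta)=h^2\sum_{x\in h\mathbb Z^2}\psi(x/w)\,e(-\eta\cdot x),\qquad\Psi_z(\eta)=e(-w\eta\cdot z)\,\Psi(\eta).$$

Poisson summation gives

$$|\Psi(\eta)|\le C_1w^2(1+w\|\eta\|)^{-4},\qquad\|\eta\|=\operatorname{dist}(\eta,h^{-1}\mathbb Z^2),\tag{10}$$

where $C_1$ depends only on $\psi$. Note that $\|\eta\|=|\eta|$ when $|\eta|\le2J$.

Expanding the products, we get

$$\mathbb E[S(\xi)\mid\varphi]=\frac12\sum_{z\in Z}\Psi_z(\xi)+\frac14\sum_{z\in Z}\sum_sc_s\,e^{is\cdot\varphi}\,\Psi_z(\xi-\omega_s).\tag{11}$$

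Here $s=(s_t)$ runs over vectors with entries in $\{0,\pm1\}$ that are supported on an odd number $|s|$ of tubes through $z$. We have written $\omega_s=\sum_ts_t\omega_t$ and $c_s=(-1)^{(|s|-1)/2}(a/2)^{|s|}$.

The terms with $|s|=1$ sum to

$$L(\xi)=\frac a8\sum_t\sum_\pm e^{\pm i\varphi_t}\sum_{z\in T_t^*}\Psi_z(\xi\mp\omega_t).\tag{12}$$

#### B.3 The Remaining Terms Are Small

**Lemma 7.** *For some outcome, $|S(\xi)-L(\xi)|\lesssim M^{2.9}$ whenever $1/J\le|\xi|\le J$.*

*Proof.* Fix $\xi$ in this annulus. By (7) and (10), the first sum in (11) is $O(1)$.

Given the phases, $S-\mathbb E[S\mid\varphi]$ is a sum of $O(M^4)$ independent, bounded, centered terms. By Hoeffding's inequality, its modulus exceeds $M^{2.9}$ with probability $O(M^{-11})$.

It remains to treat the terms with $|s|\ge3$. They sum to

$$H=\frac14\sum_{|s|\ge3}c_s\,e^{is\cdot\varphi}\,Q_s,$$

where $Q_s$ is the sum of $\Psi_z(\xi-\omega_s)$ over the sites $z\in Z$ lying in every tube of the support of $s$. By (9) and Cauchy–Schwarz,

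$$\sum_{|s|\geq3}|Q_s|^2\le10D^2\sum_{z\in Z}\sum_s|\Psi(\xi-\omega_s)|^2,\tag{13}$$

with the inner sum as in (11).

**Counting resonances** Fix a column $p$. It splits into at most $2D+1$ intervals, on each of which the set of fans containing the site is constant. Fix one such interval of sites in $Z$. Also fix values $s_j\in\{0,\pm1\}$ on its fans, an odd number of them nonzero. There are at most $3^{100m}\le D^{159}$ choices of these values. At each site of the interval, they determine a vector $s$.

Let $\lambda(y)=y/\sqrt{1+y^2}$. The second coordinate $(\omega_s)_2$ differs by at most $100m/M$ from

$$Y(q)=\sum_js_j\,\lambda\big((q-b_j)/p\big).$$

Throughout the interval, the arguments of $\lambda$ lie in $[0,1/D]$, where $1-\frac32D^{-2}\le\lambda'\le1$. Since $\sum_js_j$ is odd,

$$|Y'(q)|\ge\frac{1-150\,mD^{-2}}p\ge\frac1{4M}.$$

Thus $Y$ is monotone, and for each $y\ge0$ only $O(m+y)$ sites of the interval satisfy $|\xi_2-(\omega_s)_2|\le y/M$.

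Also $|(\omega_s)_2|\le100m/D\le1$, so $\|\xi-\omega_s\|\ge|\xi_2-(\omega_s)_2|$. By (10), the sum of $|\Psi(\xi-\omega_s)|^2$ over the interval is $O(mw^4)$. Substituting in (13),

$$\sum_{|s|\geq3}|Q_s|^2\lesssim D^2\cdot M\cdot D\cdot D^{159}\cdot mw^4\lesssim D^{163}M^5.$$

**Moments** Adding $\pi$ to each phase independently with probability $1/2$ does not change the law of $H$. Conditionally on the original phases, the modified $H$ is a multilinear polynomial of degree at most $100m$ in random signs. Each of its coefficients combines at most $2^{100m}$ vectors $s$. Bonami's inequality, applied to the real and imaginary parts, gives

$$\|H\|_{33}\lesssim32^{50m}\,2^{50m}\Big(\sum_{|s|\geq3}|Q_s|^2\Big)^{1/2}\lesssim D^{382}M^{5/2}\le M^{2.54}.$$

Therefore $\mathbb P(|H|>M^{2.9})=O(M^{-11})$.

**Uniformity** The function $S-L$ is an exponential sum over $O(M^4)$ points of modulus $O(M^2)$, with coefficients $O(m)$. Its Lipschitz constant is thus $O(mM^6)$. A union bound over an $M^{-4}$-net of the annulus, which has $O(M^8)$ points, completes the proof. ∎

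We fix such an outcome from now on.

#### B.4 The Linear Term

By (8) and (10),

$$L(\xi)=O(1)\qquad\text{if }|\xi|\le J\text{ and }\big||\xi|-1\big|\ge1/J.\tag{14}$$

On the unit circle, (12) writes $L(\omega(\alpha))$ as a sum of *peaks* $L_\gamma(\alpha)$, one for each $\gamma\in\{\alpha_t,\alpha_t+\pi\}$. They satisfy

$$|L_\gamma(\alpha)|\le C_2\,aMw^2\big(1+w\operatorname{dist}(\alpha,\gamma)\big)^{-4},\tag{15}$$

where the distance is taken modulo $2\pi$ and $C_2$ depends only on $\psi$.

For a lower bound, let $|\alpha-\alpha_t|\le1/(20w)$ and $\eta=\omega(\alpha)-\omega_t$. The components of $\eta$ across and along $\omega_t$ have moduli at most $1/(20w)$ and $1/(800w^2)$, respectively.

Suppose that $T_t$ belongs to fan $j$, and put $x_0=(0,wb_j)$. If $z\in T_t$ and $\psi(x/w-z)\ne0$, then the components of $x-x_0$ across and along $\omega_t$ have moduli at most $3w$ and $3Mw$. Hence $|\eta\cdot(x-x_0)|<1/6$.

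All exponentials in $\sum_{z\in T_t^*}\Psi_z(\eta)$ are therefore within an angle $\pi/3$ of a common direction. Since $\Psi(0)\ge\frac12w^2\int\psi$ for large $M$, (8) gives

$$|L_{\alpha_t}(\alpha)|\ge c_2\,aMw^2,\qquad c_2=\tfrac1{64}\int\psi.\tag{16}$$

#### B.5 Covering Every Angle

Let $A_0$ be the union of the discs of radius $h/4$ centered at the points of $X$. These discs are disjoint, and

$$\hat1_{A_0}(\xi)=\chi(|\xi|)\,S(\xi),$$

where $\chi$ is real and lies in $[0.18,0.2]$ for $|\xi|\le J$.

Define

$$\Gamma=\{\alpha_t+2l/D:\ 0\le t<M/D,\ 0\le l<D\}\subset[0,2).$$

Consecutive $\alpha_t$ differ by an amount between $1/(2M)$ and $1/M$. The largest $\alpha_t$ lies in $[1/(2D),1/D)$. In particular, $\Gamma\cup(\Gamma+\pi)$ is $1/(2M)$-separated on the circle.

Let $\beta_1,\dots,\beta_J$ enumerate the angles

$$\frac u{2D}+\frac v{20w},\qquad u\in\{0,1,2,3\},\quad v\in\{0,\dots,20K-1\}.$$

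For every $\theta\in[0,\pi/2]$ there is an index $\kappa$ such that $\theta-\beta_\kappa$ is within $1/(20w)$ of $\Gamma$. Indeed, we can choose $l$ and $u$ to reduce $\theta$ to $[0,1/(2D))$, then $t$ to reduce it to $[0,1/M)$, and finally $v$.

Now let $A$ be a union of disjoint translates of the $JD$ sets

$$\kappa'^{-1}\,\mathbf R_{\beta_{\kappa'}+2l/D}\,A_0,\qquad1\le\kappa'\le J,\quad0\le l<D.$$

Fix $\theta\in[0,\pi/2]$ and choose $\kappa$ as above. The frequency $\kappa\,\omega(\theta)=\mathbf R_\theta(\kappa,0)$ appears in (1). Up to a unimodular factor, copy $(\kappa',l)$ contributes

$$\kappa'^{-2}\,\chi(\kappa/\kappa')\;S\Big(\frac\kappa{\kappa'}\,\omega(\theta-\beta_{\kappa'}-2l/D)\Big)$$

to $\hat1_A$ at this frequency.

By Lemma 7, replacing $S$ by $L$ in all copies costs $O(DM^{2.9})$. The copies with $\kappa'\ne\kappa$ then contribute $O(D)$ in total, by (14).

The copies with $\kappa'=\kappa$ contribute $\kappa^{-2}\chi(1)$ times a sum of peaks. These peaks are centered at the points of $\Gamma\cup(\Gamma+\pi)$, carry unimodular factors, and are evaluated at $\theta-\beta_\kappa$. The nearest one satisfies (16). By separation and (15), the others sum in modulus to at most

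$$2C_2\,aMw^2\sum_{\nu\ge1}(\nu K/4)^{-4}.$$

We fix $K$ so that this is at most $\frac12c_2\,aMw^2$. The choice depends only on $\psi$. Since $aMw^2\asymp M^3/\sqrt m$ dominates $DM^{2.9}$, we conclude that

$$\sigma_{1_A}(\theta)\ge|\hat1_A(\kappa\,\omega(\theta))|\gtrsim M^3/\sqrt m.\tag{17}$$

By periodicity, the lower bound on $\sigma_{1_A}$ holds for all $\theta$.

**Perimeter and size** By (7), each copy has $O(M^4/(Dm))$ discs. Thus $A$ has perimeter at most $C_3M^4/m$ for a constant $C_3$. Each copy has diameter $O(M^2)$, so the translates can be placed in a square of side $O(DM^2)$.

Given a large $P$, take the largest power of two $M$ with $C_3M^4/m\le P$. Then $M^4/m\asymp P$ and $m\asymp\log P$, and the side of the square is at most $P^{0.6}$. Finally,

$$M^3/\sqrt m=(M^4/m)^{3/4}\,m^{1/4}\asymp P^{3/4}(\log P)^{1/4}.$$

Together with (17), this proves Proposition 3. ∎
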